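# Bayesian Agency: Tractable versus Revealing Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider hidden-action principal-agent problems in which one contract is offered to an agent of unknown type. Castiglioni, Marchesi, and Gatti showed that linear contracts achieve a multiplicative approximation $\rho$ with additive loss $2^{-\Omega(\rho)}$, and that doing essentially better is NP-hard. Their hard instances reward outcomes that come close to identifying the agent's type. We ask whether this is necessary. To this end, we define the *leakage* of a contract as the information that the outcome reveals about the type, weighted by the payment made on top of a linear commission. Linear contracts have zero leakage.

First, we show that in every instance one can compete with the best contract of leakage at most $K$ and payments at most $B\in[1,\infty]$. With $n$ actions and input size $N$, a multiplicative approximation $\rho>1$ with additive loss $\delta\,2^{1-\rho}/(\rho-1)$, for $\delta\le 1/2$, takes time $N^{\mathrm{poly}(e^{K/\delta}/\delta)\log(2\min\{n,B\})}$. For fixed $K$, this gives an additive PTAS against this benchmark when $n$ or $B$ is constant, and a quasi-polynomial scheme otherwise. Then, assuming Gap-ETH and $\delta\le(\rho-1)^2$, we prove that this trade-off is optimal up to the polynomial and the constant in the decay $2^{-\Theta(\rho)}$. Finally, we approximate the unrestricted optimum additively in two classes of instances. We obtain a PTAS when the number of actions is constant and likelihood ratios between types are bounded. When all likelihood ratios are bounded, time $N^{O(\log N)}$ suffices and is necessary under Gap-ETH.

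## 1 Introduction

In a *principal-agent* problem, a principal pays an agent according to the observable outcome of a hidden, costly action. In the *Bayesian* version, the agent's costs and outcome distributions depend on a private type. An outcome then carries two kinds of information: about what the agent did, and about who she is.

Consider a platform that offers the same contract to all its freelancers. A bonus for timely delivery may be earned by workers of every kind, so earning it says little about the worker. A bonus for a rare combination of customer, language, and subject may be earned by only a few. Bonuses of the second kind let a single contract imitate a personalized one.

Castiglioni et al. (2021) compare linear contracts, which pay a fixed share of the reward, with *tractable* ones, which can be computed in polynomial time. They prove that the two classes have essentially the same worst-case guarantees. In their label-cover reduction, types are the edges of a graph and every paid outcome names a vertex, which rules out all the types not incident to it. In their two tractable cases, a constant number of types or of outcomes, the outcome carries only a constant amount of information about the type. This suggests our question:

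> *Can a profitable contract be hard to compete with if the outcomes it pays for reveal little about the agent's type?*

### 1.1 Original Contributions

In Section 2, we define the *leakage* of a contract. We let $OPT_{K,B}$ be the best utility of a contract with leakage at most $K$ and payments at most $B$. These benchmarks form a hierarchy. The level $K=0$ contains all the linear contracts, and $OPT_{K,\infty}$ reaches the optimum as $K$ grows. Leakage depends only on the actions that the contract implements, so bounding it places no restriction on the instance.

In Section 3, we give an algorithm for every level. Let $\Psi:=e^{K/\delta}/\delta$. For $\rho>1$ and $\delta\le1/2$, the algorithm finds a contract with utility at least
$$\frac{OPT_{K,B}}{\rho}-\frac{\delta\,2^{1-\rho}}{\rho-1}\qquad\text{in time}\qquad N^{\Psi^{O(1)}\log(2\min\{n,B\})}.$$
Thus, the additive loss can be made arbitrarily small while $\rho$ stays fixed. Linear contracts cannot achieve this even at $K=0$. The contract returned by the algorithm need not have low leakage itself.

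In Section 4, we show under Gap-ETH that each ingredient of the running time is needed. For $\delta\le(\rho-1)^2$, a guarantee of the same form, with $2^{-C\rho}$ in place of $2^{1-\rho}$, requires an exponent of order $\Psi^{1/3}$ times the logarithmic factor. In particular, for a small additive error $\epsilon$, the optimal exponent of $N$ is $(e^{K/\epsilon^2}/\epsilon)^{\Theta(1)}$ times that factor. We also show that the weighting by payments matters: with unbounded payments, the problem stays NP-hard when the mutual information between type and outcome is arbitrarily small.

In Section 5, we derive additive approximation schemes for the unrestricted optimum under bounded likelihood ratios, with arbitrary costs and any number of types and outcomes.

### 1.2 Related Works

The closest work is that of Castiglioni et al. (2021), whose model and notion of bi-approximation we adopt. Concurrently, Guruganesh et al. (2021) proved APX-hardness with a constant number of actions and found the same two tractable cases. Later positive results restrict the instance or change the kind of solution. Bernasconi et al. (2025) give an additive PTAS when all the types share their outcome distributions and differ in one cost parameter. Castiglioni et al. (2022) compute almost-optimal menus of randomized contracts, and give an additive PTAS for deterministic menus with a constant number of outcomes. We are not aware of earlier work that relates the complexity of contract design to the information revealed about the type.

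We use several known ideas from contract design. Moving a contract towards the reward vector in order to repair incentives is due to Dütting et al. (2021). Lemma 4 extends to arbitrary starting contracts the telescoping arguments used for linear contracts by Dütting et al. (2019), Guruganesh et al. (2021), and Castiglioni et al. (2021). The geometric sequence of actions in Lemma 6 is adapted from the reductions in the last of these works.

Other tools come from outside contract theory. Lemma 1 is in the spirit of soft covering (Wyner, 1975) and of the substate theorem (Jain et al., 2002). Lemma 2 uses sparsification by sampling (Lipton et al., 2003) and multiplicative updates (Hardt and Rothblum, 2010). Our lower bounds use a form of birthday repetition (Aaronson et al., 2014), with a partition in place of random subsets as in Babichenko et al. (2016). Manurangsi and Raghavendra (2017) prove an analogous trade-off between density and running time for constraint satisfaction problems.

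## 2 Preliminaries

### 2.1 The Bayesian Principal-Agent Problem

An instance has a set $\Theta$ of $\ell$ types, a set $A$ of $n$ actions, and a set $\Omega$ of $m$ outcomes. The type is drawn from a known distribution $\mu$ with full support. For type $\theta$, action $a$ has cost $c_{\theta,a}\in[0,1]$ and induces a distribution $F_{\theta,a}$ over outcomes. Some action has zero cost for all the types. Outcome $\omega$ gives the principal a reward $r_\omega\in[0,1]$, and we let $R_{\theta,a}:=F_{\theta,a}\cdot r$.

All the data are rational and listed explicitly, and $N$ is their total bit length. We write $\log$ for the base-two logarithm and measure information in nats.

### 2.2 Contracts

A *contract* is a vector of payments $p\in\mathbb R_+^\Omega$. It is *linear* if $p=\alpha r$ with $\alpha\in[0,1]$. We let $P_{\theta,a}:=F_{\theta,a}\cdot p$. For a *profile* $\sigma:\Theta\to A$, the expected utilities of the principal and of the agent are
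$$U_\sigma(p):=\mathbb E_\theta\big[R_{\theta,\sigma(\theta)}-P_{\theta,\sigma(\theta)}\big],\qquad V_\sigma(p):=\mathbb E_\theta\big[P_{\theta,\sigma(\theta)}-c_{\theta,\sigma(\theta)}\big].$$

A profile is a *response* to $p$ if every type maximizes her utility, breaking ties in favor of the principal. We write $U(p)$ and $V(p)$ for the utilities under a response, and $OPT:=\sup_pU(p)$. Notice that $V(p)=\max_\sigma V_\sigma(p)$. In a response every type has non-negative utility, so the principal obtains from her at most the *welfare* $R_{\theta,a}-c_{\theta,a}$ of the chosen action.

### 2.3 Leakage and Approximation Guarantees

Given a profile $\sigma$, let $\nu_\omega:=\mathbb E_\theta[F_{\theta,\sigma(\theta),\omega}]$ be the probability of outcome $\omega$. The information that $\omega$ reveals is the Kullback-Leibler divergence of the posterior over types from the prior:
$$D_\omega:=\mathbb E_\theta\left[\frac{F_{\theta,\sigma(\theta),\omega}}{\nu_\omega}\ln\frac{F_{\theta,\sigma(\theta),\omega}}{\nu_\omega}\right]\ge0,$$
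with $D_\omega:=0$ if $\nu_\omega=0$. The mutual information between type and outcome is $I(\theta;\omega)=\sum_\omega\nu_\omega D_\omega$.

**Definition 1.** The *leakage* of a contract $p$ is
$$L(p):=\min\ \sum_{\omega\in\Omega}\nu_\omega\,b_\omega\,D_\omega .$$
The minimum is over the responses $\sigma$ to $p$ and over the decompositions $p=\alpha r+b$ into a commission $\alpha\in[0,1]$ and a *bonus* $b\in\mathbb R^\Omega_+$.

The following properties are immediate.

**Observation 1.**

1. Linear contracts have zero leakage, and so does every contract when $\ell=1$.
2. If all the payments are at most $B$, then $L(p)\le B\cdot I(\theta;\omega)\le B\ln\min\{\ell,m\}$ for any response.
3. If $U(p)\ge0$, then the expected payment is at most one. Hence, $\sum_\omega\nu_\omega b_\omega\le1$ and $L(p)\le\max_\omega D_\omega$.

For $K\ge0$ and $B\in[1,\infty]$, we define
$$OPT_{K,B}:=\sup\{U(p):\ L(p)\le K,\ p_\omega\le B\ \text{for all }\omega\}.$$
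This is non-negative, since the zero contract is feasible. A contract $p$ is a *$(\rho,g)$-bi-approximation* of $OPT_{K,B}$ if $U(p)\ge OPT_{K,B}/\rho-g$. The one-type instances of Castiglioni et al. (2021, Theorem 4) show that linear contracts need $g\ge2^{-O(\rho)}$ even against $OPT_{0,1}$.

Throughout, $K,B,\rho,\delta$ are fixed rationals, except that $B=\infty$ is allowed. Multiplicative factors in running times may depend on them.

## 3 Tractable versus Low-Leakage Contracts

We prove the following result.

**Theorem 1.** *Let $K\ge0$, $B\in[1,\infty]$, $\rho>1$, and $\delta\in(0,1/2]$. There is a deterministic algorithm that, in any instance, finds a $\big(\rho,\ \delta\,2^{1-\rho}/(\rho-1)\big)$-bi-approximation of $OPT_{K,B}$ with payments at most $B$, in time*
$$N^{O\left(\delta^{-4}e^{18K/\delta}\log(2\min\{n,B\})\right)}.$$

Section 3.1 builds a short list of profiles, one of which approximately predicts the agent's behavior. Section 3.2 turns such a profile into a contract.

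### 3.1 Predicting the Agent's Actions

Let
$$\Lambda:=3^{\lfloor8K/\delta\rfloor+1},\qquad t:=\lceil8\Lambda/\delta\rceil,\qquad\gamma:=\frac{\delta}{16t}.$$
Fix a *target* contract $p$ with $U(p)\ge0$, $L(p)\le K$, and payments at most $B$. Let $\sigma$, $\alpha$, and $b$ attain its leakage. The algorithm knows none of these.

The leakage says nothing about actions outside $\sigma$, so we do not try to estimate their payments accurately. It suffices not to *overestimate* them. We achieve this by truncating all the outcome distributions at a common vector. A *cap* is a vector $h\in\mathbb R_+^\Omega$ that is the coordinate-wise maximum of $t$ of the vectors $F_{\theta,a}$, with repetitions allowed. There are at most $(n\ell)^t$ caps, and each has $\sum_\omega h_\omega\le t$.

**Lemma 1.** *There is a cap $h$ such that $h\cdot b\le2t$ and*
$$\mathrm{loss}(h):=\mathbb E_\theta\sum_\omega b_\omega\big(F_{\theta,\sigma(\theta),\omega}-h_\omega\big)^+\le\frac\delta2 .$$

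*Proof.* Draw $\theta_0,\dots,\theta_t$ independently from $\mu$, and let $h_\omega:=\max_{1\le j\le t}F_{\theta_j,\sigma(\theta_j),\omega}$. Outcomes with $\nu_\omega=0$ contribute nothing. For any other $\omega$, the variables $X_j:=F_{\theta_j,\sigma(\theta_j),\omega}/\nu_\omega$ are i.i.d. with mean one.

The function $\varphi(x):=x\ln x-x+1$ is non-negative and convex, with $\varphi'(\Lambda)=\ln\Lambda$. Thus, $\varphi(x)\ge(x-\Lambda)^+\ln\Lambda$. Since $\mathbb E\varphi(X_0)=D_\omega$, we get $\mathbb E(X_0-\Lambda)^+\le D_\omega/\ln\Lambda$. Moreover,
$$\Big(X_0-\max_{j\ge1}X_j\Big)^+\le(X_0-\Lambda)^++\Lambda\cdot\mathbf 1\Big[X_0>\max_{j\ge1}X_j\Big],$$
and the last event has probability at most $1/(t+1)$ by symmetry. Multiplying by $\nu_\omega b_\omega$, summing over $\omega$, and using Observation 1 gives
$$\mathbb E[\mathrm{loss}(h)]\le\frac K{\ln\Lambda}+\frac\Lambda{t+1}\le\frac\delta4 .$$

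We also have $\mathbb E[h\cdot b]\le t\sum_\omega\nu_\omega b_\omega\le t$. Hence, some realization satisfies $4\,\mathrm{loss}(h)/\delta+h\cdot b/t\le2$. Both terms are non-negative, so both claims follow. ∎

Given a cap $h$, define functions $G_{\theta,a}:\Omega\cup\{\bot\}\to[0,1]$ by $G_{\theta,a}(\omega):=\min\{F_{\theta,a,\omega}/h_\omega,1\}$. Their value is zero at the extra symbol $\bot$ and wherever $h_\omega=0$.

If $h\cdot b\le2t$, let $\pi$ be the distribution with $\pi_\omega:=h_\omega b_\omega/(2t)$ and the remaining mass on $\bot$. The *truncated bonus* of an action is then
$$T_{\theta,a}:=\sum_\omega b_\omega\min\{F_{\theta,a,\omega},h_\omega\}=2t\,\langle G_{\theta,a},\pi\rangle .$$

**Lemma 2.** *Given a cap $h$, one can compute in time $N^{O(\gamma^{-2}\log(2\min\{n,B\}))}$ a list of distributions, independent of the target, with the following property. If $h\cdot b\le2t$, then some $\hat\pi$ in the list satisfies*
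$$\mathbb E_\theta\max_{a\in A}\big|\langle G_{\theta,a},\pi-\hat\pi\rangle\big|\le\gamma .$$

*Proof.* Suppose first that $n\le B$. List the empirical distributions of all the sequences of $s:=\lceil\gamma^{-2}\log(2n)\rceil$ elements of $\Omega\cup\{\bot\}$. If such a sequence is drawn i.i.d. from $\pi$, Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give, for every $\theta$,
$$\mathbb E\max_a|\langle G_{\theta,a},\pi-\hat\pi\rangle|\le\sqrt{\frac{\ln(2n)}{2s}}\le\gamma .$$
Averaging over $\theta$ shows that some sequence works.

Now suppose that $B<n$. Let $\pi^0_\omega:=h_\omega/(2t)$, with the remaining mass, which is at least $1/2$, on $\bot$. Since $b_\omega\le B$, we have $\pi\le2B\pi^0$ pointwise, and so $\mathrm{KL}(\pi\|\pi^0)\le\ln(2B)$.

An *update* is specified by a pair $(\theta,a)$ and a sign $\varsigma\in\{-1,1\}$. It multiplies the current distribution $\hat\pi$ pointwise by $1+\varsigma\gamma G_{\theta,a}/2$ and normalizes it. If $\varsigma\langle G_{\theta,a},\pi-\hat\pi\rangle>\gamma$, the update decreases $\mathrm{KL}(\pi\|\hat\pi)$ by
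$$\mathbb E_\pi\ln\Big(1+\frac{\varsigma\gamma}2G_{\theta,a}\Big)-\ln\Big(1+\frac{\varsigma\gamma}2\langle G_{\theta,a},\hat\pi\rangle\Big)\ \ge\ \frac{\varsigma\gamma}2\langle G_{\theta,a},\pi-\hat\pi\rangle-\frac{\gamma^2}4\ >\ \frac{\gamma^2}4 ,$$
where we used $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$.

Therefore, some sequence of at most $4\gamma^{-2}\ln(2B)$ updates, started from $\pi^0$, makes the error at most $\gamma$ for all the pairs $(\theta,a)$. We list the results of all the sequences of at most this length. Each update has $2n\ell$ choices, which gives the time bound. ∎

For any contract $p'$ and $\lambda\in(0,1]$, we write $p'[\lambda]:=(1-\lambda)r+\lambda p'$, which is again a contract.

**Lemma 3.** *For a fixed rational $\lambda\in(0,1)$, one can compute a list of profiles, independent of the target and within the time bound of Theorem 1, that contains a profile $\hat\sigma$ with*
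$$V_{\hat\sigma}(p[\lambda])\ge V_\sigma(p[\lambda])-\lambda\delta .$$

*Proof.* Enumerate every cap $h$, every $\hat\pi$ in its list, and every multiple $\hat\alpha$ of $\delta/8$ in $[0,1]$. For each triple, let $\hat P_{\theta,a}:=\hat\alpha R_{\theta,a}+2t\langle G_{\theta,a},\hat\pi\rangle$, and output a profile with
$$\hat\sigma(\theta)\in\arg\max_a\ \big\{(1-\lambda)R_{\theta,a}+\lambda\hat P_{\theta,a}-c_{\theta,a}\big\}.$$
The time bound follows from $t\le\gamma^{-2}=O(\delta^{-4}e^{18K/\delta})$.

Consider the triple given by Lemmas 1 and 2, with $|\hat\alpha-\alpha|\le\delta/8$. Let $P^-_{\theta,a}:=\alpha R_{\theta,a}+T_{\theta,a}$ and $e_\theta:=\max_a|\hat P_{\theta,a}-P^-_{\theta,a}|$. Then $\mathbb E_\theta e_\theta\le\delta/8+2t\gamma=\delta/4$, and $P^-_{\theta,a}\le P_{\theta,a}$ for every action. Writing $\hat a=\hat\sigma(\theta)$ and $a=\sigma(\theta)$, we obtain
$$\begin{aligned}(1-\lambda)R_{\theta,\hat a}+\lambda P_{\theta,\hat a}-c_{\theta,\hat a}&\ge(1-\lambda)R_{\theta,\hat a}+\lambda\hat P_{\theta,\hat a}-c_{\theta,\hat a}-\lambda e_\theta\\&\ge(1-\lambda)R_{\theta,a}+\lambda\hat P_{\theta,a}-c_{\theta,a}-\lambda e_\theta\\&\ge(1-\lambda)R_{\theta,a}+\lambda P^-_{\theta,a}-c_{\theta,a}-2\lambda e_\theta .\end{aligned}$$
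Since $\mathbb E_\theta[P_{\theta,\sigma(\theta)}-P^-_{\theta,\sigma(\theta)}]=\mathrm{loss}(h)\le\delta/2$, taking expectations proves the claim. ∎

### 3.2 Bi-Approximation Guarantees

A predicted profile need not be implementable. Hence, instead of imposing its incentive constraints, we solve
$$\max_{0\le p'\le B}\ V_{\hat\sigma}(p'[\lambda])-V(p').\tag{1}$$
This is a linear program, since $V(p')$ can be replaced by $\sum_\theta\mu_\theta v_\theta$ with the constraints $v_\theta\ge F_{\theta,a}\cdot p'-c_{\theta,a}$ for all $\theta$ and $a$. These constraints use the true distributions, so they account for everything that the truncation ignored.

The program is feasible. It is also bounded, because $V_{\hat\sigma}(p'[\lambda])\le\lambda V(p')+1-\lambda$ and $V(p')\ge0$.

**Lemma 4.** *Let $\eta>0$, let $J\ge1$ be an integer, and let $\lambda_i:=(1+\eta)^{-i}$. Suppose that $\bar p$ has objective value $Z$ in (1) with $\lambda=\lambda_J$. Then $U(\bar p[\lambda_i])\ge Z/(J\eta)$ for some $i\in\{1,\dots,J\}$.*

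*Proof.* Let $\sigma_i$ be a response to $\bar p[\lambda_i]$. Then
$$\begin{aligned}V(\bar p[\lambda_i])-V(\bar p[\lambda_{i-1}])&\le V_{\sigma_i}(\bar p[\lambda_i])-V_{\sigma_i}(\bar p[\lambda_{i-1}])\\&=(\lambda_{i-1}-\lambda_i)\,U_{\sigma_i}(\bar p)=\eta\,U(\bar p[\lambda_i]),\end{aligned}$$
where the last step uses $r-\bar p[\lambda_i]=\lambda_i(r-\bar p)$. The left-hand sides sum to $V(\bar p[\lambda_J])-V(\bar p)\ge Z$. ∎

*Proof of Theorem 1.* Let $J:=\lceil\rho-1\rceil$, $\eta:=(\rho-1)/J\le1$, and $\lambda:=(1+\eta)^{-J}$. For each profile in the list of Lemma 3, the algorithm solves (1) and evaluates the $J$ contracts of Lemma 4. It returns the best contract found. Its payments are at most $B$ because $B\ge1$.

For the profile $\hat\sigma$ guaranteed by Lemma 3, the target $p$ is feasible in (1) and has value at least
$$V_\sigma(p[\lambda])-V_\sigma(p)-\lambda\delta=(1-\lambda)U(p)-\lambda\delta .$$
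We have $1/\lambda\ge1+J\eta=\rho$. We also have $1/\lambda\ge2^{J\eta}=2^{\rho-1}$, since $1+\eta\ge2^\eta$ on $[0,1]$. By Lemma 4, the returned contract has utility at least
$$\frac{(1-\lambda)U(p)-\lambda\delta}{\rho-1}\ge\frac{U(p)}\rho-\frac{\delta\,2^{1-\rho}}{\rho-1}.$$
Taking the supremum over the targets concludes the proof. ∎

Since $OPT_{K,B}\le1$, setting $\rho=1+\epsilon/2$ and $\delta=\epsilon^2/4$ gives a purely additive guarantee.

**Corollary 1.** *For $\epsilon\in(0,1/2]$, a contract with utility at least $OPT_{K,B}-\epsilon$ can be found in time $N^{(e^{K/\epsilon^2}/\epsilon)^{O(1)}\log(2\min\{n,B\})}$. In particular, for every fixed $K$, there is an additive PTAS against all the contracts with payments in $[0,1]$ under which $I(\theta;\omega)\le K$.*

## 4 The Limits of Tractable Contracts

We use the following form of Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017; see Dinur and Manurangsi, 2018, Conjecture 7).

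**Hypothesis (Gap-ETH).** There are constants $\kappa_0>0$, $\epsilon_0\in(0,1)$, and $\Delta\in\mathbb N$ with the following property. Given a 3-CNF formula with $M$ clauses, in which each variable occurs in at most $\Delta$ clauses, no algorithm running in time $O(2^{\kappa_0M})$ distinguishes between:

- *(yes case)* the formula is satisfiable;
- *(no case)* every assignment violates at least $\epsilon_0M$ clauses.

We may take $\epsilon_0$ to be rational.

**Theorem 2.** *Under Gap-ETH, there are constants $\kappa,C>0$ such that the following holds. Fix $K\ge0$, $\rho>1$, and $0<\delta\le\min\{1/2,(\rho-1)^2\}$, and let $\Psi:=e^{K/\delta}/\delta$. Consider an algorithm that finds a $\big(\rho,\ \delta\,2^{-C\rho}/(\rho-1)\big)$-bi-approximation of $OPT_{K,B}$, with no restriction on the contract it returns.*

1. *If $2\le B<\infty$ and it runs in time $O(N^x)$ with $x\ge1$, then $x\ge\kappa\Psi^{1/3}\log B$.*
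2. *Let $n$ be a sufficiently large constant, given $K,\rho,\delta$. If $B=\infty$ and it runs in time $O(N^x)$ with $x\ge1$ on instances with $n$ actions, then $x\ge\kappa\Psi^{1/3}\log n$.*
3. *If $B=\infty$ and it runs in time $O(N^{x\log N})$ with $x>0$, then $x\ge\kappa\Psi^{1/3}$.*

For small $\epsilon$, an algorithm with additive error $\epsilon$ meets this guarantee with $\rho-1=\sqrt\delta=4^C\epsilon$. Thus, the factor $(e^{K/\epsilon^2}/\epsilon)^{O(1)}$ in Corollary 1 is optimal up to the degree.

### 4.1 From Formulas to Signals

We first encode a formula by means of zero-reward outcomes, which we call *signals*. The encoding has positive integer parameters $q,d,k,f,u$ such that $f\le M\le fudk$. We let
$$\zeta:=\frac{\epsilon_0}{24\Delta^2qd}.$$

**Construction.** Discard the unused variables, and split the clauses into $\ell_0:=\lceil M/f\rceil\le udk$ *groups* of at most $f$ clauses. A variable shares a group with fewer than $3\Delta f$ others. Hence, we can greedily color the variables with $3\Delta f$ colors so that those in a common group receive distinct colors. Each color class has at most $\ell_0$ variables.

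Split each color class into $d$ *columns*, and each column into $k$ *cells* of at most $u$ variables, allowing empty ones. There are $w:=3\Delta fd$ columns, and a group has at most one variable in each of them. Every cell has slots $0,\dots,u$, and its variables occupy distinct positive slots. Slot $0$ of the first cell of each column holds a new *dummy* variable.

The set of signals is $S:=[w]\times[k]\times\{0,1\}^{u+1}$. For a variable $v$ in cell $i$ of column $j$ and a bit $\beta$, let $Q_{v,\beta}$ be the uniform distribution over the $2^u$ signals $(j,i,z)$ in which $z$ has value $\beta$ in the slot of $v$.

A *type* $\theta$ is a uniformly random $q$-tuple of groups. It has $qw$ *positions*, each consisting of an entry of the tuple and a column. The variable $v(e)$ of position $e$ is the variable of that group in that column, or the dummy of the column if there is none.

A *local solution* $a$ assigns a bit $a_e$ to each position so that dummies receive $0$ and, for each entry of the tuple, its bits satisfy all the clauses of its group. A type has at most $2^{3qf}$ local solutions. For a local solution $a$, a position $e$, and $y\in\mathbb R_+^S$, we define
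$$H_{\theta,a}:=\frac1{qw}\sum_eQ_{v(e),a_e},\qquad H_{\theta,e}:=\frac{Q_{v(e),0}+Q_{v(e),1}}2,\qquad Z_\theta(y):=2\max_eH_{\theta,e}\cdot y .$$
Clearly, $H_{\theta,a}\cdot y\le Z_\theta(y)$. We call $\theta$ *inconsistent* for $y$ if $H_{\theta,a}\cdot y\le(1-\zeta)Z_\theta(y)$ for all its local solutions $a$.

**Overview.** A signal hides the value of one variable among random bits. A signal that is correct on its whole cell does not reveal which variable was reported, so paying only for such signals leaks little. The price is a payment of $2^u$.

**Lemma 5.**

1. *In the yes case, there are $y\in[0,2^u]^S$ and local solutions $a(\theta)$ with $H_{\theta,a(\theta)}\cdot y=Z_\theta(y)=1$ for every $\theta$. Moreover, if each type $\theta$ emits a signal from $H_{\theta,a(\theta)}$, then $\sum_{\omega\in S}\nu_\omega y_\omega D_\omega\le\ln k$.*
2. *In the no case, for every $y\in\mathbb R^S_+$, all but a fraction at most $(1-\epsilon_0/4)^q$ of the types are inconsistent.*

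*Proof.* **Completeness.** Let $\psi$ be a satisfying assignment, extended by zero to the dummies, and let $a(\theta)$ agree with $\psi$. For each cell $(j,i)$, let $z^{j,i}$ list the values of $\psi$ in its slots, with zero in the unused ones. Set $y=2^u$ on the signals $(j,i,z^{j,i})$ and $y=0$ elsewhere. Then $Q_{v,\beta}\cdot y=\mathbf 1[\beta=\psi(v)]$, which gives the equalities.

Let $(\mathbf j,\mathbf i)$ be the column and the cell of the variable at a uniformly random position of $\theta$. Type $\theta$ emits $\omega=(j,i,z^{j,i})$ with probability $2^{-u}\Pr[\mathbf j=j,\mathbf i=i\mid\theta]$. Thus, $\nu_\omega y_\omega=\Pr[\mathbf j=j,\mathbf i=i]$, and the posterior given $\omega$ equals the posterior given $(\mathbf j,\mathbf i)=(j,i)$. The sum in the statement is therefore $I(\theta;\mathbf j,\mathbf i)$. Since $\mathbf j$ is independent of $\theta$, this equals $I(\theta;\mathbf i\mid\mathbf j)\le\ln k$.

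**Soundness.** For each variable of the formula, choose $\psi(v)\in\arg\max_\beta Q_{v,\beta}\cdot y$. This assignment violates at least $\epsilon_0M\ge\epsilon_0f\ell_0/2$ clauses. Hence, at least a fraction $\epsilon_0/4$ of the groups contain at least $\epsilon_0f/4$ violated clauses each. At most a fraction $(1-\epsilon_0/4)^q$ of the types avoid all these groups.

For any other type, a local solution differs from $\psi$ in at least $\epsilon_0f/(4\Delta)=2\zeta qw$ positions. At these positions, $Q_{v(e),a_e}\cdot y\le Z_\theta(y)/2$. At the remaining ones, it is at most $Z_\theta(y)$. Averaging shows that the type is inconsistent. ∎

### 4.2 From Signals to Contracts

We give two reductions. Both use the types above and the outcomes $S\cup\{\omega_0,\omega_1\}$, where $\omega_1$ has reward one and all the other outcomes have reward zero. Any probability left unspecified goes to $\omega_0$. Action sets are brought to a common size by copying a zero-cost *null* action.

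The first reduction creates a large multiplicative gap.

**Lemma 6.** *Let $0<s\le1/4$, $J:=\lceil4\rho\rceil$, $q:=\lceil(4/\epsilon_0)\ln(J+1)\rceil$, and $\tau:=\zeta2^{-J}$. One can construct an instance such that:*

- *in the yes case, some contract with payments at most $2^u$ and leakage at most $s\ln k$ has utility $(J+1)s\tau$;*
- *in the no case, $OPT\le3s\tau$.*

*Proof.* **Construction.** For $i=0,\dots,J$, let $c_i:=s\big(2^{-i}-(J+1-i)\tau\big)$. Since $J+1-i\le2^{J-i}$, we have $c_i\ge(1-\zeta)s2^{-i}$. Type $\theta$ has the following actions.

| Action | Probability of $\omega_1$ | Probabilities of the signals | Cost |
|---|---|---|---|
| level $0$, one per local solution $a$ | $s$ | $sH_{\theta,a}$ | $c_0$ |
| level $i\in[J]$, one per position $e$ | $s2^{-i}$ | $2(1-\zeta)s2^{-i}H_{\theta,e}$ | $c_i$ |
| null | $0$ | $0$ | $0$ |

An action of level $i$ has welfare $(J+1-i)s\tau$. Every action leads to $\omega_0$ with probability at least $1/2$.

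**Completeness.** Pay $(c_0/s)\,y$ on the signals, with $y$ from Lemma 5, and nothing elsewhere. Action $a(\theta)$ gives the agent zero utility. No action gives more, since level $0$ pays at most $c_0$ and level $i\ge1$ pays at most $(1-\zeta)s2^{-i}\le c_i$.

Action $a(\theta)$ also has maximum welfare. Hence, these actions form a response, and the principal obtains $(J+1)s\tau$. All the types emit a signal with the same probability $s$, so the posteriors are those of Lemma 5 and the leakage is at most $s\ln k$.

**Soundness.** Take any contract $p$, and let $y$ be its restriction to $S$. Suppose that an inconsistent type chooses an action of level $i<J$, with expected payment $P$. Then
$$P\le s2^{-i}\big(p_{\omega_1}+(1-\zeta)Z_\theta(y)\big)+p_{\omega_0}.$$
Some action of level $i+1$ pays at least half of the right-hand side. Incentive compatibility gives $P-c_i\ge P/2-c_{i+1}$, that is, $P\ge s2^{-i}-2s\tau$. Thus, the principal obtains at most $2s\tau$ from this type. The same bound holds for level $J$ and for the null action, by their welfare.

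The types that are not inconsistent have mass at most $1/(J+1)$, and each yields at most $(J+1)s\tau$. Hence, $U(p)\le3s\tau$. ∎

When $\rho$ is close to one, we need a gap of order $\xi$ from leakage of order $\xi^2$. The second reduction provides it.

**Lemma 7.** *Let $q=d=1$, $0<s\le1/4$, $0<\xi\le\epsilon_0\zeta/8$, and $\chi:=s\xi^2/\zeta$. One can construct an instance such that:*

- *in the yes case, some contract with payments at most $2^u$ and leakage at most $\chi\ln k$ has utility $s(1+\xi)-\chi\ge s(1+\xi-\epsilon_0\xi/8)$;*
- *in the no case, $OPT\le s(1+\xi-\epsilon_0\xi/4)$.*

*Proof.* **Construction.** Notice that $\chi\le s\xi\epsilon_0/8$. Type $\theta$ has the following actions.

| Action | Probability of $\omega_1$ | Probabilities of the signals | Cost |
|---|---|---|---|
| work, one per local solution $a$ | $s(1+\xi)$ | $\chi H_{\theta,a}$ | $\chi$ |
| decoy, one per position $e$ | $s$ | $2\chi H_{\theta,e}$ | $\chi$ |
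| null | $s$ | $0$ | $0$ |

**Completeness.** Pay the vector $y$ of Lemma 5 on the signals, and nothing elsewhere. No action gives the agent positive utility, while $a(\theta)$ gives her zero utility and has maximum welfare. The utility and the leakage follow as in Lemma 6.

**Soundness.** Take any contract $p$ with restriction $y$ to $S$, and suppose that some inconsistent type chooses a work action $a$. Work actions have the smallest probability of $\omega_0$. Hence, comparing $a$ with the null action and with the best decoy gives
$$s\xi\,p_{\omega_1}+\chi H_{\theta,a}\cdot y\ge\chi\max\{1,Z_\theta(y)\}.$$
By inconsistency, $s\xi p_{\omega_1}\ge\chi\zeta=s\xi^2$, so $p_{\omega_1}\ge\xi$. Then the principal obtains at most $s(1+\xi)(1-\xi)\le s$ from every type.

Otherwise, no inconsistent type works. These types have mass at least $\epsilon_0/4$, so the expected reward is at most $s(1+\xi-\epsilon_0\xi/4)$. ∎

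### 4.3 The Limits of Bi-Approximations

*Proof of Theorem 2.* Let $g:=\delta2^{-C\rho}/(\rho-1)$, where $C$ is a large integer depending only on $\epsilon_0$ and $\Delta$.

**Separating the two cases.** Suppose that the yes-case contract has leakage at most $K$ and payments at most $B$.

In Lemma 6, a $(\rho,g)$-bi-approximation separates the two cases whenever $g\le s\tau$, because $(J+1)s\tau/\rho-s\tau>3s\tau$.

In Lemma 7, we set $\xi:=32(\rho-1)/\epsilon_0$. This is allowed if $\rho\le\rho_0$, for a constant $\rho_0>1$ depending only on $\epsilon_0$ and $\Delta$. The two bounds of the lemma then differ by $4s(\rho-1)$. Dividing the yes-case utility, which is at most $2s$, by $\rho$ loses at most $2s(\rho-1)$. Thus, the two cases are separated whenever $g\le s(\rho-1)$.

**Choosing $s$, $d$, and $k$.** Let $W:=dk/q$. In Lemma 6, both $J$ and $q$ are $O(\rho)$. Hence, $\tau\ge2^{-C_1\rho}\,q/d$ for a constant $C_1$ depending only on $\epsilon_0$ and $\Delta$. For $C$ large enough, each of the following choices gives leakage at most $K$ and separates the two cases.

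- For any $\rho$, use Lemma 6 with $s=1/4$, $k=1$, and $d=q\lceil\delta^{-1/2}\rceil$. The leakage is zero. Since $\sqrt\delta\le\rho-1$, we have $g\le\sqrt\delta\,2^{-C\rho}\le s\tau$. Here, $W\ge\delta^{-1/2}$.
- For $\rho>\rho_0$, use Lemma 6 with $s=\delta/2$, $k=\lfloor e^{K/\delta}\rfloor$, and $d=q$. Then $s\ln k\le K$ and $g\le\delta2^{-C\rho}/(\rho_0-1)\le s\tau$. Here, $W=k$.
- For $\rho\le\rho_0$, use Lemma 7 with $s=\delta2^{-C}/(\rho-1)^2\le1/4$ and $k=\lfloor e^{K/\delta}\rfloor$. Then $g\le s(\rho-1)$ and $\chi=2^{10-C}\delta/(\epsilon_0^2\zeta)\le\delta$, so $\chi\ln k\le K$. Again, $W=k$.

Taking the better of the two available choices, we obtain
$$W\ge\tfrac12\max\{e^{K/\delta},\delta^{-1/2}\}\ge\tfrac12\Psi^{1/3}.$$

**Choosing $f$ and $u$.** The instance has at most $M^q$ types, $2^{3qf}+O(f)$ actions, and $wk2^{u+1}+2$ outcomes. Hence, its size is at most a number $N'$ with
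$$\log N'=3qf+u+O(\log M).$$
The constants in $O(f)$ and $O(\log M)$ may depend on the fixed parameters. Building the instance, running the algorithm, and evaluating its output takes time polynomial, of absolute degree, in $N'$ and in the running time of the algorithm. By Gap-ETH, the total cannot be $O(2^{\kappa_0M})$. We treat the three parts of the theorem in turn, for large $M$.

1. Take $u=\lfloor\log B\rfloor$ and $f=\lceil M/(udk)\rceil$. Then $2^u\le B$ and $\log N'=3M/(uW)+O(\log M)$. This forces $x=\Omega(W\log B)$.
2. Take $f=\lfloor(\log n-1)/(3q)\rfloor$ and $u=\lceil M/(fdk)\rceil$. For large $n$, there are at most $n$ actions and $f\ge(\log n)/(6q)$. Then $\log N'\le6M/(W\log n)+O(\log M)$. This forces $x=\Omega(W\log n)$.
3. Take $f=\lceil\sqrt{M/(qdk)}\,\rceil$ and $u=qf$. Then $\log N'=4\sqrt{M/W}+O(\log M)$, and the total time is $2^{O(xM/W)+o(M)}$. This forces $x=\Omega(W)$.

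The constants in the three conclusions depend only on $\kappa_0$, which proves the theorem. ∎

The same construction explains why Definition 1 weights information by payments.

**Proposition 1.** *There is a constant $C'$ such that, for all fixed $\rho>1$ and $K>0$, the following problem is NP-hard: find a $(\rho,2^{-C'\rho})$-bi-approximation of the best contract, with unbounded payments, that has a response with $I(\theta;\omega)\le K$.*

*Proof.* For some $\epsilon_0$ and $\Delta$, distinguishing the yes case from the no case is NP-hard (Papadimitriou and Yannakakis, 1991; Arora et al., 1998). Apply Lemma 6 with $s=1/4$, $f=u=d=1$, and $k=M$. The instance has polynomial size, and $s\tau\ge2^{-C'\rho}$ for a suitable $C'$.

Now divide all the signal probabilities by $M$, moving the difference to $\omega_0$. Completeness holds after multiplying the payments by $M$. Soundness holds after dividing $y$ by $M$. In the yes case, $\omega_0$ and $\omega_1$ reveal nothing about the type, so $I(\theta;\omega)\le(s/M)\ln\ell\le(q\ln M)/M$. This is at most $K$ for large $M$. ∎

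## 5 Tractable Cases

In some instances, every contract with non-negative utility has low leakage. Corollary 1 then approximates the unrestricted optimum. We give two such classes, with arbitrary costs and no bound on payments. The proofs are in the Appendix.

### 5.1 Similar Types and a Constant Number of Actions

Castiglioni et al. (2021) ask which guarantees are possible when there are few actions. We obtain a positive answer when the same action has comparable effects across types.

**Theorem 3.** *Fix $n$ and $\Gamma\ge1$. There is an additive PTAS for $OPT$ on the instances with $n$ actions in which $F_{\theta,a,\omega}\le\Gamma F_{\theta',a,\omega}$ for all $\theta,\theta',a,\omega$.*

### 5.2 Bounded Likelihood Ratios

We call an instance *$\Gamma$-noisy* if $F_{\theta,a,\omega}\le\Gamma F_{\theta',a',\omega}$ for all $\theta,\theta',a,a',\omega$. The number of actions is now arbitrary.

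**Theorem 4.** *For all fixed $\Gamma\ge1$ and $\epsilon>0$, a contract with utility at least $OPT-\epsilon$ can be found in time $N^{O(\log(2n))}$ in $\Gamma$-noisy instances. Under Gap-ETH, there are constants $\Gamma$ and $\epsilon>0$ for which this is impossible in time $N^{o(\log N)}$.*

## 6 Discussion

Against the unrestricted optimum, tractable contracts are essentially no better than linear ones in the worst case. Our results identify the contracts responsible for this. Up to any constant additive error, the utility of a contract with constant leakage can be matched in quasi-polynomial time, and in polynomial time if payments or the number of actions are bounded. Under Gap-ETH, the exponent of the running time must grow exponentially with the leakage.

These results classify the complexity of the problem, and the exponents are too large for practical use. We leave open the exact degree in $\Psi$ and the exact constant in the decay $2^{-\Theta(\rho)}$. It would also be interesting to know whether the returned contract can be required to have low leakage itself, which matters if leakage is viewed as a loss of privacy for the agent.

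## A Proofs Omitted from Section 5

*Proof of Theorem 3.* Let $p$ be a contract with $U(p)\ge0$, and let $\sigma$ be a response to it. Since costs lie in $[0,1]$, incentive compatibility gives $P_{\theta',a}\le P_{\theta',\sigma(\theta')}+1$ for all $\theta'$ and $a$. The expected payment is at most one, so $\mathbb E_{\theta'}P_{\theta',a}\le2$. The assumption then yields $P_{\theta,a}\le2\Gamma$ for all $\theta$ and $a$.

Let $z_a$ be the probability that action $a$ is played. If $\sigma(\theta)=a$, then $\nu_\omega\ge z_aF_{\theta,a,\omega}/\Gamma$ for every $\omega$. Taking $\alpha=0$ in Definition 1, we obtain
$$L(p)\le\mathbb E_\theta\sum_\omega p_\omega F_{\theta,\sigma(\theta),\omega}\ln\frac{F_{\theta,\sigma(\theta),\omega}}{\nu_\omega}\le2\Gamma\sum_{a:\,z_a>0}z_a\ln\frac\Gamma{z_a}\le2\Gamma\ln(\Gamma n).$$
Hence, $OPT=OPT_{K,\infty}$ for a constant $K$. Since $n$ is constant, the algorithm of Corollary 1 runs in polynomial time. ∎

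*Proof of Theorem 4.* In a $\Gamma$-noisy instance, $D_\omega\le\ln\Gamma$ for every profile and outcome. By Observation 1, $OPT=OPT_{K,\infty}$ for any $K\ge\ln\Gamma$. Corollary 1 gives the upper bound.

**Construction.** For the lower bound, take the instance of Lemma 7 with $k=1$, $f=u=\lceil\sqrt M\rceil$, $s=1/8$, and $\xi=\epsilon_0\zeta/8$. We change it in two ways.

First, let $w':=\lceil2\zeta w\rceil\le w/2$. We index the decoys by the sets $X$ of $w'$ positions, with $H_{\theta,X}:=\frac1{w'}\sum_{e\in X}H_{\theta,e}$. Accordingly, we redefine $Z_\theta(y):=2\max_XH_{\theta,X}\cdot y$.

Second, in every action we move probability $\chi$ from $\omega_0$ to a uniformly random signal.

Every signal now has probability between $\chi/|S|$ and $(1+1/\zeta)\chi/|S|$ under every action. The probabilities of $\omega_0$ and $\omega_1$ vary by a factor of at most two. Thus, the instance is $\Gamma$-noisy for the constant $\Gamma:=1+1/\zeta$.

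**Completeness.** For any $y\in\mathbb R_+^S$, the average of $2H_{\theta,e}\cdot y$ over any set of at least $w'$ positions is at most $Z_\theta(y)$. In particular, $H_{\theta,a}\cdot y\le Z_\theta(y)$ still holds.

The vector $y$ of Lemma 5 still has $Z_\theta(y)=1$, and the uniform signal adds $\chi/2$ to the payment of every action. The response is unchanged, so
$$OPT\ge s(1+\xi)-\tfrac32\chi\ge s\big(1+\xi-\tfrac3{16}\epsilon_0\xi\big).$$

**Soundness.** Suppose that a local solution differs from the assignment $\psi$ of Lemma 5 in at least $2\zeta w$ positions, and let $X$ consist of $w'$ of them. The average of $Q_{v(e),a_e}\cdot y$ is at most $Z_\theta(y)/2$ over $X$. It is at most $Z_\theta(y)$ over the other $w-w'\ge w'$ positions. Thus, the second part of Lemma 5 remains true.

The uniform signal changes the payments of all the actions by the same amount. Hence, the soundness argument of Lemma 7 applies and gives $OPT\le s(1+\xi-\epsilon_0\xi/4)$.

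The two cases differ by the constant $s\epsilon_0\xi/16$, and we let $\epsilon$ be half of it. The instance can be built in time $2^{O(\sqrt M)}$. An algorithm running in time $N^{o(\log N)}$ would therefore distinguish the two cases in time $2^{o(M)}$, contradicting Gap-ETH. ∎
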